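# A linear-time online finite-element method for nonsmooth nonconvex PDE-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-region methods that adapt the mesh during optimization converge for nonsmooth nonconvex control problems, but their worst-case cost is $O(\varepsilon^{-2})$ iterations times the cost of a fine-mesh solve. We show that this product can be avoided. For a class of problems in dimension $d\in\{2,3\}$ that includes sparse, box-constrained, Tikhonov-regularized control of semilinear elliptic equations, a randomized method computes a piecewise constant $\varepsilon$-stationary point in $O(\varepsilon^{-d})$ arithmetic operations. This is optimal, because writing down the answer can require that many operations. No convexity, second-order condition or good initial guess is needed. If the control is represented through its multiplier and a Łojasiewicz inequality holds with any exponent, the whole optimization costs as much as polylogarithmically many gradient evaluations. The method assigns a trust region to each mesh level and evaluates the proximity operator only on small point sets obtained by discrepancy minimization.

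**Mathematics Subject Classification.** 49M37, 49M41, 65N30, 65Y20, 68W20, 90C26

## 1. Introduction

This paper is about the total cost of computing a stationary point of

$$
\min_{z\in L^2(\Omega)}\ F(z):=f(z)+\phi(z),\qquad \phi(z):=\int_\Omega \frac\alpha2 z^2+\psi(z)\,dx. \tag{1}
$$

Here $\Omega\subset\mathbb R^d$ with $d\in\{2,3\}$, and $f$ is the smooth, possibly nonconvex, reduced objective of an elliptic control problem. The weight $\alpha$ is positive. The model case for $\psi$ is a multiple of $|t|$ on a bounded interval and $+\infty$ outside it.

Antil, Baraldi, Khandelwal and Kouri [2] treat such problems by coupling the inexact proximal trust-region method of [6] with a finite-element discretization that is adapted online; see also [21]. They prove global convergence. The purpose of online adaptation is to save work, and their analysis leaves open how much can be saved. Reaching $\varepsilon$-stationarity takes $O(\varepsilon^{-2})$ iterations [6]. A gradient with error $\varepsilon$ costs about $\varepsilon^{-d/2}$ operations with a second-order discretization, and a piecewise constant control of that accuracy has about $\varepsilon^{-d}$ cells. The resulting bound is $\varepsilon^{-2-d/2}$ at best, and $\varepsilon^{-2-d}$ for the piecewise constant controls used in [2].

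The better guarantees that we know of require favorable geometry. Gong and Yan [13] prove optimal mesh cardinality for linear-quadratic control. Weissmann, Wilson and Zech [20] obtain multilevel cost bounds for linearly convergent iterations. Paing and Jacot [18] show that convex optimization can cost as little as one gradient evaluation, and ask about the nonconvex case. Multilevel methods for nonconvex problems [14, 17], including the nonsmooth method of [5], converge globally. To our knowledge, their worst-case bounds on total work do not improve on the single-level ones.

We prove the following bounds, in which every arithmetic operation is counted and $\tilde O$ hides powers of $\log(1/\varepsilon)$.

- An $\varepsilon$-stationary control, represented through its multiplier, can be computed in $\tilde O(\varepsilon^{-1-d/2})$ operations (Theorem 1). For $d=2$, this matches the classical bound on the number of *iterations*.
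- Under a Łojasiewicz inequality with any exponent, the same algorithm needs only $\tilde O(\varepsilon^{-d/2})$ operations (Theorem 1).
- Without any such inequality, a piecewise constant $\varepsilon$-stationary control can be computed in $O(\varepsilon^{-d})$ operations (Theorem 2). This is optimal on shape-regular meshes (Proposition 7).

The smooth term is handled by telescoping over mesh levels, as in multilevel Monte Carlo [12] and corrected coarse models [17]. The difficulty is the nonsmooth term. Applying its proximity operator on the fine mesh costs as much as a fine solve, and the active set can change at every iteration. We store a multiplier in place of the control, as in variational discretization [15], and evaluate changes of the control only on small point sets. These sets are produced by the self-balancing walk of Alweiss, Liu and Sawhney [1], whose use for quadrature is due to [4, 9]. We balance the points jointly in space and in the *rank of the multiplier*, which resolves the kinks of the proximity operator wherever they move.

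Later iterates depend on the random points, so the quadrature must be accurate for every iterate that could occur. A covering argument from the theory of exponential attractors [10] shows that the set of these iterates has only polylogarithmic entropy.

Our results have limits. They need $\alpha>0$, so they do not cover the topology optimization example of [2]. The method uses known bounds on the problem constants and a prescribed mesh hierarchy; it adapts the level and the quadrature points. The hidden constants are large, and we make no claim about practical speed.

Section 2 analyzes an idealized iteration. Section 3 constructs the gradient approximation, and Section 4 presents the algorithm and the main theorems. Section 5 verifies the assumptions for semilinear control and proves the lower bound.

## 2. Preliminary Results

Let $\Omega$ be a bounded Lipschitz polytope, scaled so that $|\Omega|=1$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2(\Omega)$ and $L^\infty(\Omega)$. Fix $p\in(d,\infty)$ and let $\mathcal X:=W^{1,p}(\Omega)$, normed so that $\|\cdot\|_\infty\le\|\cdot\|_{\mathcal X}$. We also use the weak norm

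$$
\|\zeta\|_*:=\sup\Big\{\int_\Omega\zeta v\,dx \;:\; \|v\|_{W^{2,1}(\Omega)}\le1\Big\}.
$$

The constants $c,C>0$ and those hidden in $\lesssim$ depend only on the problem data and the mesh hierarchy. Since $W^{2,1}(\Omega)$ embeds compactly in $L^2(\Omega)$, we have $\|\zeta\|_*\lesssim\|\zeta\|$. Arithmetic operations, comparisons and uniform random draws have unit cost.

Let $\mathcal T_0$ be a conforming simplicial mesh of $\Omega$, and let $\mathcal T_j$ result from $dj$ uniform bisections. These meshes are conforming and uniformly shape regular [8], with mesh size comparable to $h_j:=2^{-j}$. Morrey's inequality gives $\operatorname{osc}_Kw\lesssim h_n^{1-d/p}\|\nabla w\|_{L^p(K)}$ for $K\in\mathcal T_n$. By Hölder's inequality,

$$
\sum_{K\in\mathcal T_n,\ K\subset T}(\operatorname{osc}_Kw)^2\lesssim (h_l/h_n)^{d-2}\|w\|_{\mathcal X}^2\qquad\text{for }T\in\mathcal T_l,\ n\ge l. \tag{2}
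$$

Moreover, for some $\kappa\ge1$ and all $t\in(0,1]$, the unit ball of $\mathcal X$ is covered by $\exp(Ct^{-\kappa})$ sets of $L^\infty$-diameter at most $t$. To see this, round the values at the barycenters of a mesh $\mathcal T_n$ with $h_n^{1-d/p}$ comparable to $t$.

**Assumption 1 (Problem Data).**

1. We have $\alpha>0$. The function $\psi$ is closed and convex, its effective domain is a compact interval, and it is piecewise affine there with finitely many pieces.
2. The function $f:L^\infty(\Omega)\to\mathbb R$ is continuously differentiable, with $f'(z)\zeta=\int_\Omega G(z)\zeta\,dx$ and $G(z)\in\mathcal X$. For every $R$ there is $C_R$ such that
$$
\|G(z)-G(z')\|_{\mathcal X}\le C_R\|z-z'\|_*\qquad\text{if }\|z\|_\infty,\|z'\|_\infty\le R.
$$

The second item expresses the smoothing effect of the state and adjoint equations. It does not restrict the sign of the curvature of $f$.

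We call $z\in\operatorname{dom}\phi$ *$\varepsilon$-stationary* if

$$
\Psi_0(z):=\operatorname{dist}\big(0,\,G(z)+\partial\phi(z)\big)\le\varepsilon ,
$$

with the distance taken in $L^2(\Omega)$. Proximity operators are nonexpansive, so $\Psi_0(z)$ bounds the measure $r^{-1}\|\mathrm{Prox}_{r\phi}(z-rG(z))-z\|$ of [2] for every $r>0$.

Define $\rho(s):=\operatorname{argmin}_t\{\frac\alpha2t^2+\psi(t)+st\}$. This function is continuous, piecewise affine and constant near $\pm\infty$. Applied pointwise, it satisfies

$$
-q\in\partial\phi(\rho(q)),\qquad (s-s')(\rho(s)-\rho(s'))\le-\alpha|\rho(s)-\rho(s')|^2. \tag{3}
$$

Since $\rho'$ has finite total variation, we also have

$$
\operatorname{TV}\big(\rho(\cdot+a)-\rho(\cdot+a')\big)=\int_{\mathbb R}|\rho'(s+a)-\rho'(s+a')|\,ds\lesssim|a-a'|. \tag{4}
$$

Set $P(q):=G(\rho(q))$. By (3), $\Psi_0(\rho(q))\le\|P(q)-q\|$, so we seek an approximate fixed point of $P$. Choose $B,L\ge1$ such that

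$$
\|G(z)\|_{\mathcal X}\le B,\qquad \|G(z)-G(z')\|_{\mathcal X}\le L\|z-z'\|,\qquad \|P(q)-P(q')\|_{\mathcal X}\le L\|q-q'\|
$$

for all $z,z'\in\operatorname{dom}\phi$ and $q,q'\in L^2(\Omega)$. Define $\tau\in(0,1)$ by $\alpha(1/\tau-1)=L/2+2$.

For $\eta\in(0,1]$, an *$\eta$-orbit* is a sequence with $\|\bar q_0\|_{\mathcal X}\le B$ and

$$
\bar q_{k+1}=(1-\tau)\bar q_k+\tau\big(P(\bar q_k)+e_k\big),\qquad\|e_k\|_{\mathcal X}\le\eta .
$$

Every term satisfies $\|\bar q_k\|_{\mathcal X}\le B+1$. We write

$$
\bar z_k:=\rho(\bar q_k),\qquad s_k:=\|\bar z_{k+1}-\bar z_k\|,\qquad r_k:=\|P(\bar q_k)-\bar q_k\|_{\mathcal X}+\eta .
$$

**Proposition 1.** *Every $\eta$-orbit satisfies $\|\bar q_{k+1}-\bar q_k\|_{\mathcal X}\le\tau r_k$ and*

$$
F(\bar z_{k+1})\le F(\bar z_k)-s_k^2+\eta^2, \tag{5}
$$

$$
r_{k+1}\le(1-\tau)r_k+2\tau\eta+L\min\{s_k,\ \|\bar q_{k+1}-\bar q_k\|_\infty\}. \tag{6}
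$$

*Proof.* The first bound is immediate. The Lipschitz continuity of $G$ and the inclusion $-\bar q_{k+1}\in\partial\phi(\bar z_{k+1})$ give

$$
F(\bar z_{k+1})-F(\bar z_k)\le\langle P(\bar q_k)-\bar q_{k+1},\,\bar z_{k+1}-\bar z_k\rangle+\tfrac L2s_k^2 .
$$

Here $P(\bar q_k)-\bar q_{k+1}=(1/\tau-1)(\bar q_{k+1}-\bar q_k)-e_k$. By (3) and the choice of $\tau$, the right-hand side is at most $-2s_k^2+\eta s_k$, which proves (5). Inequality (6) follows from

$$
P(\bar q_{k+1})-\bar q_{k+1}=(1-\tau)\big(P(\bar q_k)-\bar q_k\big)-\tau e_k+P(\bar q_{k+1})-P(\bar q_k).\qquad\square
$$

The next result shows that the perturbations, however they are chosen, can steer the orbit to only few places.

**Proposition 2.** *Fix $\bar q_0$, an integer $k_*\ge1$ and $0<\delta\le\eta$. Let $\mathcal A$ be the set of all terms $\bar q_k$, $k\le k_*$, of all $\eta$-orbits that start at $\bar q_0$. Then $\mathcal A$ is covered by $N$ sets of $L^\infty$-diameter at most $\delta$, where*

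$$
\log N\lesssim\log(k_*+1)+(\eta/\delta)^\kappa\log(2/\delta).
$$

*Proof.* Let $U$ have diameter at most $t$, where $t\ge\delta$. For $q\in U$ and $\|e\|_{\mathcal X}\le\eta$, the functions $P(q)+e$ lie in an $\mathcal X$-ball of radius $(L+\eta/\delta)t$. Cover this ball by $N_1$ sets of diameter at most $t/2$, with $\log N_1\lesssim(\eta/\delta)^\kappa$. The possible successors $(1-\tau)q+\tau(P(q)+e)$ are then covered by $N_1$ sets of diameter at most $(1-\tau/2)t$.

Let $n\lesssim\log(2/\delta)$ be minimal with $\delta(1-\tau/2)^{-n}\ge2(B+1)$. Given $k$, put $m=\min\{n,k\}$. The possible terms of index $k-m$ form a set of diameter at most $\delta(1-\tau/2)^{-m}$, because either $m=n$ or the set is a single point. Applying the previous paragraph $m$ times covers the terms of index $k$ by $N_1^{m}$ sets of diameter at most $\delta$. Hence $N\le(k_*+1)N_1^n$. $\square$

## 3. Adaptive Finite Elements and Quadrature

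Let $V_0\subset V_1\subset\cdots$ be Lagrange finite-element spaces of fixed degree on nested bisection meshes $\mathcal K_j$. We assume that $\mathcal K_j$ refines $\mathcal T_j$, has $O(2^{dj})$ elements, and has bisection depth $O(1+j)$. This permits grading toward corners. The *load vector* of $z$ on $V_j$ consists of the integrals of $z$ against the nodal basis functions.

**Assumption 2 (Finite-Element Gradients).** There are maps $G_j:L^\infty(\Omega)\to V_j$ with the following properties for $\|z\|_\infty,\|z'\|_\infty\le R$, after enlarging $\kappa$ and $C_R$ if necessary.

1. $\|(G-G_j)(z)\|_\infty\le C_R(1+j)^\kappa h_j^2$.
2. $\|(G-G_j)(z)-(G-G_j)(z')\|_\infty\le C_R(1+j)^\kappa h_j^2\|z-z'\|_\infty$.
3. From the load vector of $z$ on $V_j$, one can compute an element of $V_j$ within $L^\infty$-distance $t$ of $G_j(z)$ in $C_R2^{dj}(1+j+|\log t|)^\kappa$ operations.

Fix $\varepsilon\in(0,1)$ and $\Lambda\ge\Lambda_0+\log(1/\varepsilon)$, where $\Lambda_0$ is a sufficiently large constant. Thus a spare factor $1/\Lambda$ absorbs any hidden constant. Set

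$$
\eta:=\frac{\varepsilon}{\Lambda},\qquad\delta:=\frac{\varepsilon}{\Lambda^5},\qquad\nu:=2\kappa+7,\qquad j_0:=\lceil\nu\log_4\Lambda\rceil,\qquad\Delta_j:=4^{j-j_0}\varepsilon .
$$

The number $\Delta_j$ is the trust-region radius of level $j$. We use the levels $j_0\le j\le J$, where $J$ is minimal with $\Delta_J\ge1$. Then

$$
J\le\Lambda,\qquad\Delta_J<4,\qquad\Delta_jh_j^2\le\Lambda^{-\nu}\varepsilon . \tag{7}
$$

Let $M$ be the power of two in $[\Lambda^4,2\Lambda^4)$. All values of $G_j$ are computed to accuracy $\Lambda^{-\nu}\varepsilon$.

Level $j$ carries a point set $X_j$ with $M2^{dj}$ points in each $T_0\in\mathcal T_0$. The measure $\mu_j$ gives each of these points the weight $|T_0|/(M2^{dj})$, and $\mu_{J+1}$ denotes Lebesgue measure. We write $\mu(g)$ for $\int g\,d\mu$. The set $X_J$ consists of $M$ independent uniform points in each cell of $\mathcal T_J$. The other sets are drawn as follows.

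---

**Algorithm 1: Thinning**

**Require:** The set $X_{i+1}$ and the values of a function $q$ on it.

Treat the points in each $T_0\in\mathcal T_0$ separately.

1. **Rank:** Sort the points by $q$, breaking ties arbitrarily.
2. **Encode:** Associate a sparse vector $\Phi(x)$ with each point. Its entries are indexed by cells $K\in\mathcal T_0\cup\dots\cup\mathcal T_i$ and dyadic blocks $I$ of ranks. The entry $(K,I)$ is $1$ if $x\in K$ and $\operatorname{rank}(x)\in I$, and $0$ otherwise.
3. **Halve, $d$ times:** Pair the remaining points arbitrarily and set $\mathbf b=0$. For each pair $(x,x')$:
   - set $\mathbf v=\Phi(x)-\Phi(x')$ and $\theta=\Lambda^{-4}\langle\mathbf b,\mathbf v\rangle$, and abort if $|\theta|>1$;
   - draw $\varsigma\in\{-1,1\}$ with mean $-\theta$ and add $\varsigma\mathbf v$ to $\mathbf b$;
   - keep $x$ if $\varsigma=1$, and keep $x'$ otherwise.

**Return** the set $X_i$ of remaining points.

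---

For the analysis, fix $\bar q_0$ and $k_*:=\lceil C_0\varepsilon^{-2}\rceil$, where the constant $C_0$ is chosen in the proof of Theorem 1. Proposition 2 gives $\log N\lesssim\Lambda^{4\kappa+1}$.

For $i<J$, choose a subset $\mathcal W_i$ of

$$
\{a-a':\ a,a'\in\mathcal A,\ \|a-a'\|_{\mathcal X}\le\Delta_{i+1}\}
$$

that is $2\delta$-dense in $L^\infty$ and has at most $N^2$ elements. Choose a $\delta$-dense subset $\mathcal W_J\subset\mathcal A$ with at most $N$ elements. These sets are deterministic, and the algorithm never constructs them. Every $w\in\mathcal W_i$ satisfies $\|w\|_{\mathcal X}\lesssim\Delta_i$. Put

$$
H_w:=\rho(q+w)-\rho(q)\quad(i<J),\qquad H_w:=\rho(w)\quad(i=J),
$$

where $q$ is the function used to draw $X_i$.

We call the draw of $X_i$ *successful* if it does not abort and

$$
|(\mu_i-\mu_{i+1})(1_T)|\le2^{l-i-1}|T|,\qquad|(\mu_i-\mu_{i+1})(\chi H_w)|\le\delta h_l^{d-2} \tag{8}
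$$

for all $0\le l\le i$, $T\in\mathcal T_l$ and $w\in\mathcal W_i$, and all barycentric coordinates $\chi$ of $T$, extended by zero. If $X_j,\dots,X_J$ come from successful draws, summing the first inequality gives

$$
\mu_j(1_T)\le2|T|\qquad\text{for }T\in\mathcal T_l,\ l\le j. \tag{9}
$$

**Proposition 3.** *Suppose that $X_{i+1},\dots,X_J$ come from successful draws. Conditionally on the past, the draw of $X_i$ is successful with probability at least $1-e^{-c\Lambda^2}$.*

*Proof.* We first treat $i<J$.

*Step 1: The walk.* This step is the argument of [1]. Each $\Phi(x)$ has $O(\Lambda^2)$ nonzero entries, so $|\mathbf v|^2\lesssim\Lambda^2$. For the analysis, replace an abort by the choice $\varsigma=-\theta$. Each update is then

$$
\mathbf b\mapsto(I-\Lambda^{-4}\mathbf v\mathbf v^\top)\mathbf b+(\varsigma+\theta)\mathbf v,
$$

where $\varsigma+\theta$ has conditional mean zero and lies in an interval of length two. For every vector $\mathbf u$,

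$$
|(I-\Lambda^{-4}\mathbf v\mathbf v^\top)\mathbf u|^2\le|\mathbf u|^2-\Lambda^{-4}\langle\mathbf u,\mathbf v\rangle^2 .
$$

Hoeffding's lemma and induction therefore give $\mathbb E\,e^{\langle\mathbf u,\mathbf b\rangle}\le e^{\Lambda^4|\mathbf u|^2/2}$ for all $\mathbf u$ at every step. Hence

$$
\mathbb P\big(|\langle\mathbf u,\mathbf b\rangle|>t\Lambda^2|\mathbf u|\big)\le2e^{-t^2/2}.
$$

Taking $\mathbf u=\mathbf v$ shows that a given pair causes an abort with probability at most $2e^{-c\Lambda^2}$.

For a function $g$ supported in $T_0$, let $[g]$ be the least $|\mathbf u|$ such that $g(x)=\langle\mathbf u,\Phi(x)\rangle$ on $X_{i+1}\cap T_0$. A halving changes the quadrature of $g$ by the current weight times $\langle\mathbf u,\mathbf b\rangle$. Thus, except with probability $2de^{-t^2/2}$, the algorithm aborts or

$$
|(\mu_i-\mu_{i+1})(g)|\lesssim t\Lambda^{-2}h_i^d\,[g]. \tag{10}
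$$

Since $[1_T]\le1$, the choice $t=\Lambda$ gives the first inequality in (8).

*Step 2: The size of $[\chi H_w]$.* Let $\beta:\mathbb R\to\mathbb R$ be Lipschitz with compact support. Then

$$
\beta(q(x))=\int_{\mathbb R}\beta'(s)\,1_{\{q(x)>s\}}\,ds .
$$

The ranks of the points with $q(x)>s$ form a disjoint union of $O(\Lambda)$ dyadic blocks. So $1_K\,\beta(q)$ is represented by a vector of norm $O(\Lambda^{1/2}\operatorname{TV}(\beta))$ that uses only the entries $(K,\cdot)$.

For $x\in T$, define $\gamma_x(s):=\chi(x)\big(\rho(s+w(x))-\rho(s)\big)$, so that $(\chi H_w)(x)=\gamma_x(q(x))$. By (4), $\operatorname{TV}(\gamma_x)\lesssim\Delta_i$. If $x,x'$ lie in a cell $K\in\mathcal T_n$ inside $T$, then (4) also gives

$$
\operatorname{TV}(\gamma_x-\gamma_{x'})\lesssim o_K:=\Delta_ih_n/h_l+\operatorname{osc}_Kw .
$$

By (2),

$$
\sum_{K\in\mathcal T_n,\ K\subset T}o_K^2\lesssim\Delta_i^2(h_l/h_n)^{d-2}. \tag{11}
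$$

Let $x_n$ be the barycenter of the cell of $\mathcal T_n$ that contains $x$, and write

$$
\gamma_x=\gamma_{x_l}+\sum_{n=l+1}^{i}(\gamma_{x_n}-\gamma_{x_{n-1}})+(\gamma_x-\gamma_{x_i}).
$$

On each cell of $\mathcal T_n$, the term of generation $n$ is a single function $\beta$. Different cells use different entries, so the squared norms of their representing vectors add. Represent the last term point by point, using blocks of length one. By (9), each $K\in\mathcal T_i$ contains $O(M)$ points, and the last term is $O(o_K)$ at each of them. With (11), we obtain

$$
[\chi H_w]\lesssim(\Lambda^{3/2}+M^{1/2})\,\Delta_i(h_l/h_i)^{(d-2)/2}.
$$

Inserting this in (10) and using (7) yields

$$
|(\mu_i-\mu_{i+1})(\chi H_w)|\lesssim t\,h_i^d\Delta_i(h_l/h_i)^{(d-2)/2}\le t\Lambda^{-\nu}\varepsilon\,h_l^{d-2}. \tag{12}
$$

*Step 3: The top level and the union bound.* For $i=J$, the left side of the first inequality in (8) vanishes. The quadrature error of $\chi H_w$ is a sum of independent centered terms. Each $K\in\mathcal T_J$ inside $T$ contributes $M$ of them, with range $O(o_K|K|/M)$. Hoeffding's inequality and (11) give (12) again, except with probability $2e^{-t^2/2}$.

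In both cases, take $t=\Lambda+2\sqrt{\log N}\lesssim\Lambda^{2\kappa+1}$ in (12). The second inequality in (8) follows from the choice of $\nu$. There are at most $e^{C\Lambda}N^2$ triples $(T,\chi,w)$ and at most $e^{C\Lambda}$ pairs of points, so a union bound completes the proof. $\square$

We now approximate the gradients along a sequence of controls $z_k=\rho(q_k)$. Each level stores an anchor index $a_j$, a piecewise affine function $\omega_j$ on $\mathcal T_j$, and a correction $D_j\in V_j$. We put $\zeta_j:=\omega_j+\dots+\omega_J$.

For a function or measure $\mu$, let $\Pi_j\mu$ be the discontinuous piecewise affine function that has the same moments of order at most one on every cell of $\mathcal T_j$.

---

**Algorithm 2: Derivative Update on Level $i$**

**Require:** The iteration index $k$, the multiplier $q_k$ and a level $i$.

1. **Solve:** Set $a_i=k$. If $i=J$, set $\omega_J=\Pi_J(z_k\mu_J)$ and $D_J=G_J(\omega_J)$. Otherwise set
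$$
\omega_i=\Pi_i\big((z_k-z_{a_{i+1}})\mu_i\big),\qquad D_i=G_i(\zeta_{i+1}+\omega_i)-G_i(\zeta_{i+1}).
$$
2. **Reset:** For $j=i-1,\dots,j_0$, draw $X_j$ from $X_{j+1}$ by Algorithm 1 with $q=q_k$. Set $a_j=k$, $\omega_j=0$ and $D_j=0$. Store the values of $z_k$ on $X_j$. Store the load vector of $\zeta_{j+1}$ on $V_j$, obtained by restriction from $V_{j+1}$.

**Return** $g_k=D_{j_0}+\dots+D_J$, without assembling the sum.

---

The first call uses $i=J$. After each call, $k=a_{j_0}\ge\dots\ge a_J$. Define $y_J:=z_{a_J}$ and $y_j:=z_{a_j}-z_{a_{j+1}}$ for $j<J$. Then

$$
z_k=\sum_jy_j,\qquad\omega_j=\Pi_j(y_j\mu_j).
$$

For $j<J$, we have $D_j=G_j(\zeta_j)-G_j(\zeta_{j+1})$ up to the solver tolerance, and the current $X_j$ was drawn from the current $X_{j+1}$ with $q=q_{a_{j+1}}$. Let $\zeta^k$ denote $\zeta_{j_0}$ after the call at iteration $k$.

The derivative is accurate as long as the multipliers follow an orbit that stays in all the trust regions.

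**Condition 1 (Nested Trust Regions).** There are $\bar q_0,\dots,\bar q_k\in\mathcal A$ such that $\|q_n-\bar q_n\|_\infty\le\delta$ for $n\le k$, and $\|\bar q_n-\bar q_{a_j}\|_{\mathcal X}\le\Delta_j$ whenever $a_j\le n\le k$.

**Proposition 4.** *If Condition 1 holds after the call at iteration $k$ and all draws so far were successful, then*

$$
\|g_k-G(\zeta^k)\|_\infty\le\delta,\qquad\|G(\zeta^k)-P(\bar q_k)\|_{\mathcal X}\le\eta .
$$

*Proof.* Condition 1 gives $\|y_j\|_\infty\lesssim\Delta_j$, and then (9) gives $\|\omega_j\|_\infty\lesssim\Delta_j$. Hence all $\zeta_j$ are bounded by a constant $R$ that depends only on $\alpha$, $\psi$ and $\mathcal T_0$. Compare $g_k$ term by term with

$$
G(\zeta^k)=G(\zeta_J)+\sum_{j<J}\big(G(\zeta_j)-G(\zeta_{j+1})\big).
$$

By Assumption 2 and (7), the difference is $O(\Lambda^{\kappa+1-\nu}\varepsilon)$, including solver errors. This proves the first claim.

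For the second claim, let $l\le j\le i\le J$, and let $\chi$ be a barycentric coordinate of $T\in\mathcal T_l$. Suppose that $i<J$. For $n\in\{a_j,a_{j+1}\}$ we have $a_{i+1}\le n\le k$, so Condition 1 provides $w\in\mathcal W_i$ with $\|q_n-q_{a_{i+1}}-w\|_\infty\le4\delta$. Thus

$$
y_j=H_w-H_{w'}+O(\delta)\quad\text{in }L^\infty,\qquad\text{for some }w,w'\in\mathcal W_i.
$$

The same holds for $i=J$ because each $q_n$ is within $2\delta$ of $\mathcal W_J$; the term $H_{w'}$ is absent if $j=J$. Now (8) and (9) give $|(\mu_i-\mu_{i+1})(\chi y_j)|\lesssim\delta h_l^{d-2}$. Summing over $i$,

$$
|(\mu_j-\mu_{J+1})(\chi y_j)|\lesssim\Lambda\delta h_l^{d-2}. \tag{13}
$$

Let $\|v\|_{W^{2,1}}\le1$, so that $\|v-\Pi_lv\|_{L^1}\lesssim h_l^2$. Write $\Pi_jv=\sum_{l=0}^j(\Pi_l-\Pi_{l-1})v$ with $\Pi_{-1}=0$. Expand the $l$th term in the barycentric coordinates of $\mathcal T_l$. The absolute values of its coefficients sum to $O(h_l^{2-d})$. By (13),

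$$
\Big|\int_\Omega(\omega_j-y_j)v\,dx\Big|\le|(\mu_j-\mu_{J+1})(y_j\Pi_jv)|+\|y_j\|_\infty\|v-\Pi_jv\|_{L^1}\lesssim\Lambda^2\delta+\Delta_jh_j^2 .
$$

Sum over $j$ and use $\|z_k-\rho(\bar q_k)\|_\infty\lesssim\delta$. We obtain $\|\zeta^k-\rho(\bar q_k)\|_*\lesssim\Lambda^3\delta=\eta/\Lambda$, and Assumption 1 gives the second claim. $\square$

## 4. Trust-Region Algorithm

Each iteration works on the finest level whose trust region may have been left. No objective values are used. To monitor the trust regions without touching a fine mesh, we need an estimator $\xi_k\ge r_k$ that is cheap to update.

By Morrey's inequality, the set $\mathcal P$ of barycenters of a sufficiently fine, but fixed, mesh satisfies

$$
\|w\|_\infty\le\max_{x\in\mathcal P}|w(x)|+\frac1{2L}\|w\|_{\mathcal X}\qquad\text{for all }w\in\mathcal X. \tag{14}
$$

The size of $\mathcal P$ does not depend on $\varepsilon$.

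---

**Algorithm 3: Nested Trust-Region Method**

**Require:** A control $z_{\rm init}\in\operatorname{dom}\phi$ that is piecewise constant on $\mathcal T_J$, for example a constant.

Draw $X_J$. Set $q_0=G_J(z_{\rm init})$, $\xi_0=2B+1$ and $\sigma_0=0$. For $k=0,1,2,\dots$:

1. **Check:** If $\xi_k\le\varepsilon$, return $q_k$.
2. **Level selection:** If $k=0$, set $i=J$. Otherwise, let $i$ be the largest $j$ with $\sigma_k-\sigma_{a_j}>\Delta_j$, or $j_0$ if there is none.
3. **Derivative computation:** Obtain $g_k$ from Algorithm 2 on level $i$.
4. **Step:** Set $q_{k+1}=(1-\tau)q_k+\tau g_k$ and $\sigma_{k+1}=\sigma_k+\tau\xi_k$.
5. **Estimate:** With $m_k=\max_{\mathcal P}|g_k-q_k|$, set $\xi_{k+1}=(1-\tau/2)\xi_k+\tau L(m_k+4\eta)$.

---

The update of $q_k$ is performed implicitly. Write $q_k=\sum_jq_k^j$ with $q_k^j\in V_j$, where $q_0^J=q_0$, the other $q_0^j$ vanish, and $q_{k+1}^j=(1-\tau)q_k^j+\tau D_j$. Until level $j$ is next updated or reset,

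$$
q_k^j=D_j+(1-\tau)^{k-a_j}\big(q^j_{a_j}-D_j\big). \tag{15}
$$

So only one scalar changes on each untouched level, and a point value of $q_k$ or $g_k$ costs $O(\Lambda^2)$ operations.

**Theorem 1 (Cost of Algorithm 3).** *Let Assumptions 1 and 2 hold, and set*

$$
\Gamma:=F\big(\rho(G(z_{\rm init}))\big)-\inf F\lesssim1 .
$$

*With probability at least $1-e^{-\Lambda}$, Algorithm 3 returns a multiplier $q$ with $\Psi_0(\rho(q))\le\varepsilon$ after at most*

$$
\Lambda^C\,(1+\Gamma/\varepsilon)\,\varepsilon^{-d/2}
$$

*operations. Suppose in addition that there are a finite set $\mathcal F\subset\mathbb R$ and an exponent $\vartheta\in(0,1]$ such that*

$$
\operatorname{dist}(F(z),\mathcal F)^\vartheta\lesssim\Psi_0(z)\qquad\text{for all }z\in\operatorname{dom}\phi . \tag{16}
$$

*Then the number of operations is at most $\Lambda^C\varepsilon^{-d/2}$, where $C$ may also depend on the data in (16).*

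*Proof.* Define $\bar q_0:=G(z_{\rm init})$ and $\bar q_{k+1}:=(1-\tau)\bar q_k+\tau G(\zeta^k)$. At most $e^{C\Lambda}$ draws occur up to iteration $k_*$. By Proposition 3, all of them are successful with probability at least $1-e^{-\Lambda}$. We work on this event.

We claim that the following hold whenever the algorithm reaches iteration $k$:

- **(a)** $\bar q_0,\dots,\bar q_k$ is an $\eta$-orbit, and $\|q_n-\bar q_n\|_\infty\le\delta$ for $n\le k$;
- **(b)** $r_n\le\xi_n$ for $n\le k$;
- **(c)** $\xi_{n+1}\le(1-\tau/2)\xi_n+7\tau Lr_n$ for $n<k$.

*Step 1: The claims bound $\sigma_k$ and $k$.* Since $\xi_n>\varepsilon$ for $n<k$, we have $\tau\varepsilon k\le\sigma_k$. Summing (c) and (6) over $n<k$ gives

$$
\sigma_k\lesssim1+\sum_{n<k}r_n\lesssim1+k\eta+\sum_{n<k}s_n .
$$

By (5), $\sum_{n<k}s_n^2\le\Gamma+k\eta^2$. The Cauchy–Schwarz inequality yields

$$
\sigma_k\lesssim1+k\eta+\sqrt{k\Gamma}\lesssim1+\sigma_k/\Lambda+\sqrt{\sigma_k\Gamma/\varepsilon}.
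$$

Therefore

$$
\sigma_k\lesssim1+\Gamma/\varepsilon . \tag{17}
$$

Since $F$ has bounded oscillation on $\operatorname{dom}\phi$, it follows that $k\le C_0\varepsilon^{-2}$ for a constant $C_0$ that depends only on the problem data. This is the constant in the definition of $k_*$. In particular, $\bar q_0,\dots,\bar q_k\in\mathcal A$.

*Step 2: Induction.* For $k=0$, the claims follow from Assumption 2, (7) and $r_0\le2B+1$. Suppose they hold at $k$ and the algorithm continues.

After the derivative computation, $\sigma_k-\sigma_{a_j}\le\Delta_j$ for every $j$. By Proposition 1 and (b),

$$
\|\bar q_n-\bar q_{a_j}\|_{\mathcal X}\le\sigma_n-\sigma_{a_j}\le\Delta_j\qquad\text{for }a_j\le n\le k .
$$

So Condition 1 holds, and Proposition 4 gives (a) at $k+1$.

The functions $\bar q_{k+1}-\bar q_k$ and $\tau(g_k-q_k)$ differ by at most $2\tau\delta$ in $L^\infty$. By (14),

$$
\|\bar q_{k+1}-\bar q_k\|_\infty\le\tau(m_k+2\delta)+\frac{\tau r_k}{2L}.
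$$

Inserting this in (6) gives $r_{k+1}\le(1-\tau/2)r_k+\tau L(m_k+4\eta)$, which proves (b). Finally, $m_k\le r_k+2\delta$ and $\delta\le\eta\le r_k$ imply $m_k+4\eta\le7r_k$, which proves (c).

The algorithm therefore stops at some $k\le k_*$. At that iteration,

$$
\|P(q_k)-q_k\|_\infty\le\|P(\bar q_k)-\bar q_k\|_\infty+(L+1)\delta\le r_k\le\xi_k\le\varepsilon . \tag{18}
$$

*Step 3: Cost.* Let $\sigma$ be the final value of $\sigma_k$. An iteration on level $i$ evaluates $q_k$ on $X_i$, computes at most two values of $G_i$, and resets the coarser levels. By (15), Assumption 2 and the sparsity of $\Phi$, this takes at most $\Lambda^C2^{di}$ operations.

Between two selections of a level $i>j_0$, the quantity $\sigma_k$ grows by more than $\Delta_i$. The total number of iterations is at most $\sigma/(\tau\Delta_{j_0})$. So every level $i$ is selected $O(1+\sigma/\Delta_i)$ times. Since $2^{di}\le\Lambda^C(\Delta_i/\varepsilon)^{d/2}$ and $d\ge2$, the total cost is at most

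$$
\Lambda^C\varepsilon^{-d/2}\sum_{i=j_0}^J\big(\Delta_i^{d/2}+\sigma\Delta_i^{d/2-1}\big)\lesssim\Lambda^{C+1}(1+\sigma)\,\varepsilon^{-d/2}.
$$

With (17), this proves the first cost bound.

*Step 4: The Łojasiewicz case.* It suffices to show that $\sigma\lesssim\Lambda$. Since $F$ is bounded on $\operatorname{dom}\phi$, we may take $\vartheta=1$ in (16). By convexity of the square, (6) and (c) imply

$$
r_{k+1}^2\le(1-\tau)r_k^2+C(\eta^2+s_k^2),\qquad\xi_{k+1}^2\le(1-\tau/2)\xi_k^2+Cr_k^2 .
$$

Let $E_k:=F(\bar z_k)+c_1r_k^2+c_2\xi_k^2$, choosing first $c_1$ and then $c_2$ small. Before termination, (5) and $\eta<\xi_k/\Lambda$ give $E_{k+1}\le E_k-c\,\xi_k^2$. Moreover, $\Psi_0(\bar z_k)\le r_k\le\xi_k\lesssim1$, so (16) gives $\operatorname{dist}(E_k,\mathcal F)\lesssim\xi_k$.

Consider the iterations with $t<\xi_k\le2t$. Their values $E_k$ are $ct^2$-separated and lie within $O(t)$ of $\mathcal F$. There are thus $O(1/t)$ of them, and they contribute $O(1)$ to $\sigma$. Only $O(\Lambda)$ dyadic values of $t$ occur. $\square$

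Inequality (16) with $\vartheta=1/2$ and $\mathcal F=\{\inf F\}$ is the Polyak–Łojasiewicz inequality. Larger exponents allow degenerate stationary points. The algorithm does not need to know whether (16) holds.

Theorem 1 already gives the cost $o(\varepsilon^{-3})$ for $d=3$, and $\tilde O(\varepsilon^{-2})$ for $d=2$. To remove the logarithms, we reduce $\Gamma$ by a short preliminary search. Preceding local descent by a coarse global search is an idea of Vavasis [19].

**Proposition 5.** *There is $c\in(0,1)$ such that an admissible $z_{\rm init}$ with $\Gamma\lesssim\varepsilon^c$ can be computed deterministically in $O(1/\varepsilon)$ operations.*

*Proof.* On $\operatorname{dom}\phi$, weak convergence in $L^2$ implies convergence in $\|\cdot\|_*$. By Assumption 1, $f$ is weakly continuous there, so $F$ has a minimizer $z^*$. The function $q^*:=G(z^*)$ satisfies $z^*=\rho(q^*)$ and $q^*=P(q^*)$.

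Let $t_n:=2^{-n}B$. Fix a finite set $\mathcal N$ of piecewise constant functions such that every $w$ with $\|w\|_{\mathcal X}\le L$ is within $L^\infty$-distance $1/4$ of $\mathcal N$. Define

$$
\mathcal C_0:=\{0\},\qquad\mathcal C_{n+1}:=\{\hat P(y)+t_nw:\ y\in\mathcal C_n,\ w\in\mathcal N\},
$$

where $\hat P(y)$ is piecewise constant and $\|\hat P(y)-P(y)\|_\infty\le t_n/4$. By Assumption 2 and Morrey's inequality, a mesh of level $O(1+n)$ suffices. Hence $\mathcal C_n$ can be built in $2^{O(1+n)}$ operations.

If $\|q^*-y\|_\infty\le t_n$, then $\|q^*-P(y)\|_{\mathcal X}\le Lt_n$. By induction, each $\mathcal C_n$ contains a point within $t_n$ of $q^*$.

For every $y\in\mathcal C_n$, evaluate $F(\rho(P(y)))-f(0)$ to accuracy $O(t_n)$. To do so, replace $P$ by $\hat P$ and approximate $f(z)-f(0)=\int_0^1\langle G(sz),z\rangle\,ds$ by a Riemann sum, using $G_j$ with $j=O(1+n)$. This also takes $2^{O(1+n)}$ operations. Choose the $y$ with the least computed value and set $z_{\rm init}=\rho(y)$. Since $F$ is Lipschitz on $\operatorname{dom}\phi$, we get $\Gamma\lesssim t_n$.

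Finally, take $n=\lfloor c\log_2(1/\varepsilon)\rfloor$, with $c$ so small that the cost is $O(1/\varepsilon)$ and all levels used are at most $J$. $\square$

**Theorem 2 (Linear Total Cost).** *Let Assumptions 1 and 2 hold. With probability at least $1-\varepsilon$, one can compute an $\varepsilon$-stationary point of (1) that is piecewise constant on a uniform mesh in $O(\varepsilon^{-d})$ operations.*

*Proof.* Run Algorithm 3 with $\Lambda=\Lambda_0+\log(1/\varepsilon)$ and the initial control from Proposition 5. The cost is at most $\Lambda^C\varepsilon^{c-1-d/2}$, which is $O(\varepsilon^{-d})$ because $d\ge2$.

Assemble the returned multiplier $q=q_k$ in $V_J$. Choose $n$ minimal with $h_n\le\varepsilon$. On each cell of $\mathcal T_n$, let $q^h$ be the value of $q$ at the barycenter. One joint traversal of the bisection trees of $\mathcal T_n$ and $\mathcal K_J$ computes these values in $O(\#\mathcal T_n+\#\mathcal K_J)=O(\varepsilon^{-d})$ operations.

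Applying (2) to $\bar q_k$ gives $\|q-q^h\|\lesssim\delta+h_n\lesssim\varepsilon$. By (18),

$$
\Psi_0(\rho(q^h))\le\|P(q^h)-q^h\|\le\varepsilon+(L+1)\|q-q^h\|\lesssim\varepsilon .
$$

Dividing $\varepsilon$ by a constant at the outset completes the proof. $\square$

## 5. Examples

Throughout this section, $\Omega$ is either a Lipschitz polygon, such as the L-shaped domain of [2], or the unit cube. We take $\mathcal T_0$ to be compatibly labeled for bisection.

### 5.1. Error Estimates for Poisson's Equation

Let $S$ be the solution operator of Poisson's equation with homogeneous Dirichlet conditions, and let $S_j$ be its Galerkin approximation in $V_j\subset H_0^1(\Omega)$. Put $\mathcal Y:=H^1(\Omega)\cap L^\infty(\Omega)$. We need the standard estimates

$$
\|Sg\|_{\mathcal X}+\|Sg\|_{W^{2,1}}+\|S_jg\|_\infty\lesssim\|g\|, \tag{19}
$$

$$
\|(S-S_j)g\|\lesssim h_j^2\|g\|,\qquad\|(S-S_j)g\|_\infty\lesssim(1+j)^2h_j^2\|g\|_{\mathcal Y}. \tag{20}
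$$

*Polygons.* Let $r$ be the distance to the corners. Kondrat'ev's shift theorem (see [3]) gives

$$
\sum_{|\gamma|\le m+1}\big\|r^{|\gamma|-3/2}D^\gamma Sg\big\|\lesssim\|g\|_{H^{m-1}},\qquad m=1,2.
$$

In particular, $S$ maps $L^2$ into $W^{2,6/5}\subset W^{1,3}$, and we take $p=3$.

Use quadratic elements on the coarsest conforming bisection refinement $\mathcal K_j$ of $\mathcal T_j$ whose elements satisfy $\operatorname{diam}K\le h_j\max_Kr^{3/4}$. These meshes are nested, with $O(4^j)$ elements and depth $O(1+j)$ [11]. Elementwise scaling shows that the Lagrange interpolant of $Sg$ has error $O(h_j^m\|g\|_{H^{m-1}})$ in both $H^1$ and $L^\infty$. The remaining bounds in (19) and (20) follow from Céa's lemma, the Aubin–Nitsche argument, and the discrete Sobolev inequality $\|v\|_\infty\lesssim(1+j)^{1/2}\|v\|_{H^1}$ on $V_j$.

*The cube.* Use linear elements on $\mathcal K_j=\mathcal T_j$ and take $p=4$. Then $H^2$-regularity gives (19) and the first bound in (20). The Ritz projection is stable in $L^\infty$ up to a factor $O(1+j)$ [16]. Odd reflection and the Calderón–Zygmund inequality give $\|Sg\|_{W^{2,s}}\lesssim s\|g\|_\infty$ for $s\ge2$. Interpolating $Sg$ with $s=2+j$ gives the second bound in (20).

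In both cases, multigrid reduces the algebraic error in Poisson's equation by a fixed factor in $O(2^{dj})$ operations [7].

### 5.2. Sparse Control of a Semilinear Equation

Consider (1) with

$$
f(z)=\tfrac12\|u-u_d\|^2,\qquad-\Delta u+b(u)=z\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega . \tag{21}
$$

Let $b$ be a nondecreasing polynomial, of degree at most three if $d=3$. Assume that $u_d\in\mathcal Y$ and that its polynomial moments on a simplex are available at unit cost. There is no smallness condition. For $b(u)=u^3$ and suitable large $u_d$, the problem is nonconvex.

**Proposition 6.** *The function (21) satisfies Assumption 1.2 and Assumption 2. Hence Theorems 1 and 2 apply to it for all $\alpha$ and $\psi$ as in Assumption 1.1.*

*Proof.* The gradient is the adjoint $G(z)=\lambda$, where

$$
u=S(z-b(u)),\qquad\lambda=S(u-u_d-b'(u)\lambda).
$$

Define $u_j$ and $G_j(z):=\lambda_j$ by replacing $S$ with $S_j$. Let $\|z\|_\infty\le R$. Monotonicity bounds $u$ and $u_j$ in $H^1$, hence $b(u)$ and $b(u_j)$ in $L^2$. By (19) and coercivity of the adjoint equations, $u,\lambda$ are bounded in $\mathcal X$ and $u_j,\lambda_j$ in $L^\infty$.

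For a bounded coefficient $a\ge0$, let $S^a:=(-\Delta+a)^{-1}$, and let $S_j^a$ be its Galerkin approximation. Both are bounded on $L^2$. The identity $S^ag=S(g-aS^ag)$ and its discrete analogue show that they also satisfy (19).

*Assumption 1.2.* Let $\tilde u,\tilde\lambda$ correspond to a second control $\tilde z$. Then $u-\tilde u=S^a(z-\tilde z)$, where $a\ge0$ is a difference quotient of $b$. The symmetry of $S^a$ and its $W^{2,1}$ bound give $\|u-\tilde u\|\lesssim\|z-\tilde z\|_*$. Moreover,

$$
\lambda-\tilde\lambda=S^{b'(u)}\big[u-\tilde u-(b'(u)-b'(\tilde u))\tilde\lambda\big],
$$

so $\|\lambda-\tilde\lambda\|_{\mathcal X}\lesssim\|u-\tilde u\|$.

*Assumptions 2.1 and 2.2.* Suppose that $v=S(g-av)$ and $v_j=S_j(g_j-a_jv_j)$, with $a,a_j\ge0$ bounded. Put $e:=(S-S_j)(g-av)$. Subtracting the equations gives

$$
v-v_j-e=S_j^{a_j}\big[g-g_j-(a-a_j)v-a_je\big],
$$

and therefore

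$$
\|v-v_j-e\|_\infty\lesssim\|g-g_j\|+\|a-a_j\|\,\|v\|_\infty+\|e\|. \tag{22}
$$

We apply (20) and (22) four times. Dots denote derivatives with respect to $z$ in a direction $\zeta$.

1. For the state, choose $a=a_j\ge0$ with $b(u)-b(u_j)=a(u-u_j)$, and $g=g_j=z-b(u)+au$. This gives $\|u-u_j\|\lesssim h_j^2$.
2. For the adjoint, take $a=b'(u)$ and $a_j=b'(u_j)$. The space $\mathcal Y$ is an algebra containing $\mathcal X$, so $u-u_d-b'(u)\lambda$ is bounded in $\mathcal Y$. This gives $\|\lambda-\lambda_j\|\lesssim h_j^2$ and $\|\lambda-\lambda_j\|_\infty\lesssim(1+j)^2h_j^2$, which is Assumption 2.1.
3. For $\dot u=S(\zeta-b'(u)\dot u)$, we obtain $\|\dot u-\dot u_j\|\lesssim h_j^2\|\zeta\|$.
4. For $\dot\lambda=S\big((1-b''(u)\lambda)\dot u-b'(u)\dot\lambda\big)$, the argument of $S$ has $\mathcal Y$-norm $O(\|\zeta\|)$. The first three bounds then give $\|\dot\lambda-\dot\lambda_j\|_\infty\lesssim(1+j)^2h_j^2\|\zeta\|$.

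Integrating the last bound along the segment from $z'$ to $z$ proves Assumption 2.2.

*Assumption 2.3.* The discrete equations involve $z$ only through its load vector, and the polynomial terms can be integrated exactly. Both operators are strongly monotone and Lipschitz on bounded subsets of $H_0^1(\Omega)$, uniformly in $j$. A damped Richardson iteration, started at zero and preconditioned by symmetric multigrid, therefore contracts at a rate independent of $j$. Each step costs $O(2^{dj})$ operations. By an inverse inequality, $O(1+j+|\log t|)$ steps for each equation give accuracy $t$ in $L^\infty$. $\square$

### 5.3. Optimality of the Cost

**Proposition 7.** *For $d\in\{2,3\}$, there is an instance of (21) for which every $\varepsilon$-stationary point that is piecewise constant on a shape-regular mesh has at least $c\,\varepsilon^{-d}$ cells. The constant depends only on $d$ and the shape-regularity constant.*

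*Proof.* Take $\Omega=(0,1)^d$, $b=0$, $\alpha=1$, and let $\psi$ be the indicator function of $[-1,1]$. Set

$$
z^*(x)=\prod_{i=1}^d\sin(\pi x_i),\qquad u_d=\Big(d\pi^2+\frac1{d\pi^2}\Big)z^* .
$$

Then $G(z^*)=-z^*$, so $z^*$ is stationary. Since $F$ is $1$-strongly convex, $\|z-z^*\|\le\Psi_0(z)$.

Let $z$ be piecewise constant on a mesh with $n$ cells, and fix a cube $Q\subset\Omega$ on which $\partial_1z^*\ge1$. Integrating along lines parallel to the $x_1$-axis, and then using shape regularity and Hölder's inequality, gives

$$
\big|\{x\in Q:|z(x)-z^*(x)|\le t\}\big|\lesssim t\sum_K(\operatorname{diam}K)^{d-1}\lesssim t\,n^{1/d}.
$$

For $t=cn^{-1/d}$ with $c$ small, this measure is at most $|Q|/2$. Hence $\Psi_0(z)\ge\|z-z^*\|\gtrsim n^{-1/d}$. $\square$

Any algorithm that outputs such a control performs at least $c\,\varepsilon^{-d}$ operations. Together with Theorem 2, this shows that the worst-case complexity of this task is $\Theta(\varepsilon^{-d})$.

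## References

[1] R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In *Proc. STOC*, 2021.

[2] H. Antil, R. J. Baraldi, R. Khandelwal, and D. P. Kouri. An online adaptive finite-element method for nonsmooth PDE-constrained optimization. arXiv:2604.24065, 2026.

[3] C. Băcuţă, V. Nistor, and L. T. Zikatanov. Improving the rate of convergence of 'high order finite elements' on polygons and domains with cusps. *Numer. Math.*, 100, 2005.

[4] N. Bansal and H. Jiang. Quasi-Monte Carlo beyond Hardy–Krause. arXiv:2408.06475, 2024.

[5] R. Baraldi, M. Hintermüller, and Q. Wang. A multilevel proximal trust-region method for nonsmooth optimization with applications. arXiv:2512.00538, 2025.

[6] R. J. Baraldi and D. P. Kouri. A proximal trust-region method for nonsmooth optimization with inexact function and gradient evaluations. *Math. Program.*, 201, 2023.

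[7] L. Chen, R. H. Nochetto, and J. Xu. Optimal multilevel methods for graded bisection grids. *Numer. Math.*, 120, 2012.

[8] L. Diening, L. Gehring, and J. Storn. Adaptive mesh refinement for arbitrary initial triangulations. arXiv:2306.02674, 2023.

[9] R. Dwivedi and L. Mackey. Kernel thinning. arXiv:2105.05842, 2021.

[10] M. Efendiev, A. Miranville, and S. Zelik. Exponential attractors for a nonlinear reaction-diffusion system in $\mathbb R^3$. *C. R. Acad. Sci. Paris Sér. I*, 330, 2000.

[11] F. D. Gaspoz and P. Morin. Convergence rates for adaptive finite elements. *IMA J. Numer. Anal.*, 29, 2009.

[12] M. B. Giles. Multilevel Monte Carlo methods. *Acta Numer.*, 24, 2015.

[13] W. Gong and N. Yan. Adaptive finite element method for elliptic optimal control problems: convergence and optimality. *Numer. Math.*, 135, 2017.

[14] S. Gratton, A. Sartenaer, and Ph. L. Toint. Recursive trust-region methods for multiscale nonlinear optimization. *SIAM J. Optim.*, 19, 2008.

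[15] M. Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.*, 30, 2005.

[16] D. Leykekhman and B. Vexler. Finite element pointwise results on convex polyhedral domains. *SIAM J. Numer. Anal.*, 54, 2016.

[17] S. G. Nash. A multigrid approach to discretized optimization problems. *Optim. Methods Softw.*, 14, 2000.

[18] A. Paing and A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.

[19] S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 3, 1993.

[20] S. Weissmann, A. Wilson, and J. Zech. Multilevel optimization for inverse problems. arXiv:2204.13732, 2022.

[21] J. C. Ziems and S. Ulbrich. Adaptive multilevel inexact SQP methods for PDE-constrained optimization. *SIAM J. Optim.*, 21, 2011.
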